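# Slack, Change and the Price of Adaptation in Online Multi-Path Scheduling with Step-Wise Requirements

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-path scheduler must learn its paths, respect a user's requirement in every time slot, and follow the paths when they change. We determine what any scheduler, equipped with any change monitor, can achieve. We consider $K\ge3$ paths with immediate feedback and independent bounded samples whose means change obliviously, a linear utility, and one linear requirement. The loss is regret plus violation, both summed without cancellation. For every known feasibility margin $\rho\in[0,1/2]$ and every allowance for the loss on stationary networks, we find, up to logarithmic factors, the smallest worst-case loss as a function of the unknown amount of change. One scheduler attains this frontier simultaneously for the number of changes, the total variation, and every $p$-variation between them. With a constant margin, adaptation costs only logarithmic factors. With no margin and fixed $K$, a single change raises the minimax loss over $T$ slots to $T^{2/3}$, and the best uniform ratio to the minimax loss over all numbers of changes is $T^{1/12}$, both up to logarithmic factors. The scheduler relies on a monitor that accumulates evidence from changes too weak to be detected one at a time. Its upper bound extends to nonlinear Lipschitz requirements.**

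***Index Terms*—Change detection, constrained multi-armed bandits, minimax adaptation, multi-path scheduling, non-stationary networks.**

## I. Introduction

Transport protocols such as MPTCP and MPQUIC let a sender choose a path for each packet. Cai, Chen, Zhang and Lui [1] formulate this choice as a constrained bandit problem. Their OLMS framework maximizes a utility such as bandwidth, subject to a requirement such as a bound on the round-trip time (RTT). Regret and violation are accumulated *step-wise*, so a good slot cannot compensate for a bad one. They state $O(\sqrt{KT\log T})$ bounds for stationary paths. For changing paths, they add a monitor that counts deviations and resets the estimates, and they evaluate it experimentally.

Can any monitor extend such a guarantee to a changing network? Without requirements, the answer is yes: the optimal dynamic regret is attainable without knowing how much the environment changes [2]–[4].

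A requirement creates a new difficulty. Suppose a fast path exceeds the RTT threshold by a small amount $\eta$. Each use of it costs only $\eta$ in violation. If its RTT drops by $\eta$, however, each slot spent elsewhere can cost a *constant* in regret. The sender must therefore watch for changes that are far smaller than the harm they cause. Such borderline paths are natural: in the first experiment of [1], the highest-bandwidth path lies exactly on the threshold.

We solve the resulting problem up to logarithmic factors. To illustrate, suppose that each packet's path must meet the threshold and that $K\ge3$. A scheduler whose worst-case loss on stationary networks is $V\ge\sqrt{KT}$ has, on some network with at most $S\ge1$ changes, a loss of order at least

$$\min\Big\{T,\ V+(KS)^{1/3}T^{2/3}+\frac{KT^2}{V^2}+\frac{ST}{V}+\min\Big\{\frac{ST^2}{V^2},\Big(\frac{K^2ST^5}{V^4}\Big)^{1/3}\Big\}\Big\}.$$

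Our scheduler matches this bound without knowing $S$. The last three terms correspond to three ways of hiding an improvement. The network can make one small change, it can mask changes with rare spikes, or it can make many weak changes of both signs.

Our contributions are as follows. 1) For linear utilities and one linear requirement, we obtain the whole frontier, jointly in the number of paths, the feasibility margin, and the amount and type of change. 2) We design a scheduler that attains it, given the horizon and the margin but nothing about the changes. 3) For fixed $K$ and no margin, we determine exactly which pairs of change budgets admit a scheduler that is minimax for both. 4) We extend the upper bound to general Lipschitz requirements. The work is theoretical, and the proofs of the two main bounds are in the appendices.

## II. Framework Design

### A. Time Slots and Path Characteristics

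There are $T$ slots and $K$ paths, with $2\le K\le T$. In slot $t$, path $i$ has unknown mean characteristics $\theta_{t,i}=(b_{t,i},r_{t,i})\in[0,1]^2$, its normalized bandwidth and RTT. Let $\chi$ be the set of distributions over paths with at most $\kappa$ nonzero entries.

The scheduler chooses $v_t\in\chi$ and sends on a path $i_t\sim v_t$. Before the next slot, it observes a sample in $[0,1]^2$ with mean $\theta_{t,i_t}$. The sample laws are fixed in advance, and different slots are independent.

Let $\|\cdot\|$ be the maximum norm. For $p\in[0,1]$, a network has *$p$-budget $W$* if

$$\sum_{t<T}\sum_{i}\|\theta_{t+1,i}-\theta_{t,i}\|^p\le W,\qquad 0^0:=0 .$$

Thus $p=0$ counts path changes and $p=1$ measures total variation. Since $x\mapsto x^p$ is subadditive, a path that takes two values at distance $o$ within an interval spends at least $o^p$ of the budget there.

### B. Requirements and Margin

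An application specifies a utility $U(v,\theta)\in[0,1]$ and a requirement $G(v,\theta)\le0$, with $G\in[-1,1]$. Both functions are known and continuous in $v$, and both satisfy

$$|f(v,\theta)-f(v,\theta')|\le\sum_i v_i\|\theta_i-\theta'_i\|,\qquad f\in\{U,G\}.\tag{1}$$

Let $\mathrm{OPT}_t=\max\{U(v,\theta_t):v\in\chi,\ G(v,\theta_t)\le0\}$. We assume that this program is feasible in every slot.

A network has *margin* $\rho\in(0,1/2]$ if, for all $t$ and all $x\in[0,\rho]$, some $v\in\chi$ satisfies

$$G(v,\theta_t)\le-x,\qquad U(v,\theta_t)\ge \mathrm{OPT}_t-x/\rho.\tag{2}$$

Every feasible network has margin $0$, and we use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. For a convex program over all distributions, Slater's condition with slack $\rho$ implies (2).

### C. General Regret and Violation

We take positive parts in every slot, as in [1], and compare against the best feasible decision for that slot:

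$$\mathrm{Reg}=\mathbb E\sum_t\big(\mathrm{OPT}_t-U(v_t,\theta_t)\big)^+,\qquad \mathrm{Vio}=\mathbb E\sum_tG(v_t,\theta_t)^+ .$$

The *loss* is $\mathrm{Reg}+\mathrm{Vio}$. Throughout, $c$ and $C$ denote positive absolute constants, and $\tilde O$ hides absolute constants and a fixed power of $\log T$.

## III. Algorithm Design

The Haar-Monitored Scheduler (HMS) takes as input $T$, $\rho$ and a tolerance $\varepsilon\in[\sqrt{K/T},1]$, which it rounds up to a power of two. It runs in *stages* and doubles $\varepsilon$ between stages. Put $\lambda=\lceil20\ln T\rceil$, $A=2^{12}$ and $\Lambda=81\lambda$. A stage with tolerance $\varepsilon$ uses

$$H=\big\lceil\varepsilon^2\max\{\rho,\varepsilon\}\,T/K\big\rceil,\qquad \mathcal L=\{\varepsilon,2\varepsilon,\dots,1/2\},\qquad \tau_\eta=2\sqrt\kappa\,\eta .$$

There is one monitor for each magnitude $\eta\in\mathcal L$. If $\varepsilon=1$, then $\mathcal L$ is empty.

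### A. Path Modeling

The *state* consists of an estimate $\hat\theta_i$ and a radius $u_i\in[\varepsilon,1]$ for each path. Define

$$w(v)=\sum_iv_iu_i,\qquad \overline U(v)=U(v,\hat\theta)+2w(v),\qquad \underline G(v)=G(v,\hat\theta)-2w(v).$$

Let $v^0$ solve the optimistic program

$$\overline O=\max\{\overline U(v):v\in\chi,\ \underline G(v)\le\tau_\varepsilon\}.\tag{3}$$

If (3) is infeasible, set $\overline O=0$ and choose $v^0$ arbitrarily. The estimated gap of $v$ is

$$g(v)=\max\{0,\ \overline O-\overline U(v),\ \underline G(v)-\tau_\varepsilon\}\le3 .$$

Monitor $\eta$ uses the quantities

$$a(v)=\frac{\tau_\eta}{\tau_\eta+g(v)+w(v)},\qquad \alpha_i=\max_{v\in\chi}a(v)v_i,\qquad \delta_i=u_i+\frac{\eta}{\sqrt{\alpha_i}} .\tag{4}$$

Let $v^i$ attain $\alpha_i$. Scheduling $v^i$ with probability $a(v^i)$ samples path $i$ at rate $\alpha_i$, at an estimated cost of at most $\tau_\eta$. The point mass on $i$ shows that $\alpha_i\ge\eta/3$. Path $i$ is *watched* by monitor $\eta$ if $\delta_i<1$.

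### B. General Algorithm Design

Time is divided into *rounds* of $1+|\mathcal L|\le\lambda$ slots: one for learning and one for each monitor. To *reset* path $i$ is to set $u_i=1$ and $\hat\theta_i=0$ and to empty its sample buffer.

**Algorithm 1: One stage of HMS.**

1. Reset all paths, and set the alarm count and all counters to zero. Repeat Steps 2–6 in every round.
2. In the learning slot, schedule $v^0$ and add the sample to the buffer of the path used.
3. Run each monitor in its own slot (Algorithm 2).
4. If any monitor raised an alarm, reset one of the alarmed paths and add one to the alarm count.
5. If a path has $u_i>\varepsilon$ and $\lceil A\lambda/u_i^2\rceil$ buffered samples, set $\hat\theta_i$ to their mean, halve $u_i$, and empty its buffer. If Step 4 or this step updated the state, recompute (3)–(4) and cancel all unfinished frames of the monitors.
6. If the alarm count equals $H$ or a counter has overflowed, start a new stage with tolerance $2\varepsilon$.

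### C. Path Monitors

Monitor $\eta$ works in consecutive *frames* of $n=n_\eta$ rounds, where $n_\eta$ is the least power of two that is at least $A\lambda/\eta^2$. A cancelled frame is discarded, and a new one starts in the next round.

**Algorithm 2: One frame of monitor $\eta$.**

1. With probability $\varepsilon/\eta$, draw a uniform path $i$. If no path is drawn or $i$ is not watched, schedule $v^0$ throughout the frame and do nothing else. Otherwise the frame *probes* $i$.
2. In round $j=1,\dots,n$, schedule $v^i$ with probability $a(v^i)$ and $v^0$ otherwise. Let $Y_j$ be the sample if the first option was taken and path $i$ was used. Otherwise let $Y_j=0$.
3. At the end of the frame, raise an alarm on $i$ if $\|(\alpha_in)^{-1}\sum_jY_j-\hat\theta_i\|>\delta_i/4$.
4. Also at the end, for each coordinate of $Y$ and each dyadic interval $J\subseteq\{1,\dots,n\}$ with $\alpha_i|J|\ge\lambda$, compute
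$$X=\sum_{j\in J_{\rm left}}Y_j-\sum_{j\in J_{\rm right}}Y_j,\qquad Q=\sum_{j:\,2j\in J}(Y_{2j-1}-Y_{2j})^2,$$
where $J_{\rm left}$ and $J_{\rm right}$ are the halves of $J$. The *score* $z(J)$ is $(X^2-Q)/(\alpha_i|J|)$, clipped to $[-\Lambda,\Lambda]$.
5. Add $z(J)$ to a counter indexed by $\eta$, the coordinate and $|J|$. After all additions, a counter holding $m$ scores *overflows* if it is at least $\Lambda(H+\sqrt{2\lambda m})$.

Step 3 is an ordinary change test, and Step 4 handles the changes that it misses. Subtracting $Q$ removes the unknown noise variance from the squared Haar coefficient $X^2$. A score therefore has mean almost exactly zero on a constant path, so many faint signals can be added up.

## IV. Applications and Algorithm Analysis

### A. RTT Constrained Multi-path Scheduling

The *linear model* has $U=v^\top b$ and $G=v^\top r-C_r$.

- For $\kappa=1$, every packet's path must meet the threshold. The violation is then that of [1, Eqs. (3), (7)] and of the safe bandit model [5], and we take $\rho=0$.
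- For $\kappa\ge2$, the requirement concerns each slot's expected RTT. The programs defining $\mathrm{OPT}_t$ and (2) then have solutions on at most two paths, so HMS can be run with $\kappa=2$.

The nonlinear requirement $G=\max_iv_ir_i-C_r$ of [1, Eq. (4)] also satisfies (1).

### B. Bandwidth Constrained Multi-path Scheduling

The choice $U=1-v^\top r$, $G=v^\top b-C_b$ is the linear model after relabeling the characteristics. The objective $U=1-\max_iv_ir_i$, which corresponds to [1, Eq. (8)], also satisfies (1).

### C. Theoretical Guarantees

Let $\eta_W$ solve $\eta^{2+p}\max\{\rho,\eta\}=KW/T$, that is,

$$\eta_W=\min\big\{(KW/T)^{1/(3+p)},\ (KW/(\rho T))^{1/(2+p)}\big\}.$$

Define

$$N(\eta)=\frac K{\varepsilon\eta}+\frac W{\eta^{1+p/2}}+\min\Big\{\frac W{\eta^{2+p}},\Big(\frac{K^2WT}{\varepsilon\,\eta^{3+p}}\Big)^{1/3}\Big\},\tag{5}$$

$$\Gamma_\varepsilon(W)=\max_{\varepsilon\le\eta\le1}\ \min\{1,\eta/\rho\}\,\min\{T,N(\eta)\},$$

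$$\Psi_\varepsilon(W)=\min\{T,\ \varepsilon T+\eta_WT+\Gamma_\varepsilon(W)\}.$$

Here $N(\eta)$ is the number of slots for which the network can hide improvements of size $\eta$, and $\min\{1,\eta/\rho\}$ is the regret in each such slot. For $\rho=0$ the maximum is attained at $\eta=\varepsilon$. Taking also $p=0$ gives the formula in Section I.

**Theorem 1 (Upper bound).** *Let $U$ and $G$ be as in Section II-B, let $\rho\in[0,1/2]$, and let $\sqrt{K/T}\le\varepsilon\le1$. On every stationary network with margin $\rho$, HMS has loss $\tilde O(\sqrt\kappa\,\varepsilon T)$. For every $p\in[0,1]$ and $W\ge1$, it has loss $\tilde O(\sqrt\kappa\,\Psi_\varepsilon(W))$ on every network with margin $\rho$ and $p$-budget $W$.*

The remaining results concern the linear model with $C_r=1/2$ and $K\ge3$, where either $\kappa\ge2$ and $\rho\in[0,1/2]$, or $\kappa=1$ and $\rho=0$. Worst cases are taken over networks with margin $\rho$.

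**Theorem 2 (Lower bound).** *Fix $p\in[0,1]$, $W\ge1$ and any scheduler, which may know $p$, $W$ and $\rho$.*

*(a) Its worst-case loss at $p$-budget $W$ is at least $c\min\{T,\eta_WT\}$.*

*(b) If its worst-case stationary loss is at most $\varepsilon T$, where $0<\varepsilon\le2^{-12}$, then its worst-case regret at $p$-budget $W$ is at least $c\,\Gamma_\varepsilon(W)$. For $\rho=0$, it suffices to assume that the stationary violation is at most $\varepsilon T$.*

**Theorem 3 (Frontier).** *Let a scheduler have worst-case stationary loss $V$, and put $\varepsilon=\min\{1,\max\{\sqrt{K/T},V/T\}\}$. For all $p\in[0,1]$ and $W\ge1$, its worst-case loss is at least $c\,\Psi_\varepsilon(W)$. HMS with this $\varepsilon$ has stationary loss $\tilde O(\varepsilon T)$, and loss $\tilde O(\Psi_\varepsilon(W))$ for all these $p$ and $W$ simultaneously.*

*Proof.* Stationary networks meet every budget, and $\sqrt{KT}\le\min\{T,\eta_WT\}$. By Theorem 2(a), the worst-case loss is therefore at least $c(\varepsilon T+\min\{T,\eta_WT\})$. If $\varepsilon>2^{-12}$, this is already of order $T$. Otherwise Theorem 2(b) supplies the term $\Gamma_\varepsilon(W)$. The upper bound is Theorem 1 with $\kappa\le2$. ∎

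**Corollary 1.** *In the same setting, the following hold.*

1. *With a known budget $W\ge1$, the minimax loss is $\min\{T,\eta_WT\}$ up to logarithmic factors. For $\rho=0$ and $KW\le T$, this is $(KW)^{1/3}T^{2/3}$ when $p=0$ and $(KW)^{1/4}T^{3/4}$ when $p=1$.*
2. *If $\rho$ is a positive constant, HMS with $\varepsilon=\sqrt{K/T}$ is minimax up to logarithmic factors for all $p$ and $W\ge1$ at once.*

*Now let $\rho=0$, fix $K$, and let $T\to\infty$.*

3. *A scheduler with stationary violation $O(\sqrt{KT\log T})$ has regret $\Omega(T/\log T)$ on some network with at most one change.*
4. *For $0\le s_0<s_1<1$, some scheduler is minimax up to logarithmic factors at both budgets $T^{s_0}$ and $T^{s_1}$ if and only if*
$$s_1\le(1+s_0)/2\quad\text{and}\quad(4+p)s_0\ge1-p+ps_1 .$$
*The second condition reads $s_0\ge1/4$ for $p=0$, and $s_1\le5s_0$ for $p=1$.*
5. *For $p=0$, the smallest achievable value of $\sup_{1\le W\le T}(\text{worst-case loss})/(\text{minimax loss})$ is $T^{1/12}$ up to logarithmic factors.*

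*Proof.* Note that $N(\eta)\le K/(\varepsilon\eta)+2W/\eta^{2+p}$.

For 1), we may assume $\eta_W\le1$. Taking $\varepsilon=\eta_W$ gives $\Gamma_\varepsilon(W)\le3KW/(\varepsilon^{1+p}\max\{\rho,\varepsilon\})=3\varepsilon T$.

For 2), the same inequality gives $\rho\,\Gamma_\varepsilon(W)\le\sqrt{KT}+2T(W/T)^{1/(2+p)}$.

For 3), use $\Gamma_\varepsilon(1)\ge\min\{T,K/\varepsilon^2\}$.

For 4), optimality at $T^{s_0}$ forces $\varepsilon=\tilde O(T^{-(1-s_0)/(3+p)})$, and this order of $\varepsilon$ suffices there. Substitute it into (5) with $\eta=\varepsilon$ and $W=T^{s_1}$, and compare exponents with $T^{(2+p+s_1)/(3+p)}$. The first term is never too large, and $W/\varepsilon^{2+p}$ always is. The other two terms give the two conditions.

For 5), a stationary loss above $T^{3/4}$ gives ratio $\tilde\Omega(T^{1/12})$ at $W=1$. Otherwise Theorem 2(b) gives linear regret at $W=T^{3/4}$, where the minimax loss is $\tilde O(T^{11/12})$. Conversely, $\varepsilon=T^{-1/4}$ gives $\Psi_\varepsilon(W)=O(T^{1/12}W^{1/3}T^{2/3})$ for all $W\ge1$. ∎

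## V. Related Work

For unconstrained bandits, the rates with known numbers of changes or known variation appear in [6], [7]. They are attained without prior knowledge in [2]–[4]. HMS borrows from the latter works the ideas of probing at several scales and letting detected changes increase exploration. Its optimistic program follows [8], and (4) is a form of inverse-gap weighting [9].

Stationary safe bandits have $\tilde O(\sqrt{KT})$ step-wise loss [5]. For changing constraints, Deng et al. [10] obtain bounds of order $W^{1/4}T^{3/4}$ for kernelized bandits with a known variation budget. Si Salem [11] obtains sharper rates under Slater's condition, for signed regret and violation that allow cancellation. Stradi et al. [12] control positive violation against a fixed benchmark, in terms of the total corruption of the constraints. These results use different criteria from ours and do not give an adaptation frontier.

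The one-change argument in Appendix B adapts the exploration–detection trade-off of [6]. Zhang [13] gives a related frontier for unconstrained deterministic bandits with one improvement. A discontinuous benchmark also causes the $T^{2/3}$ rate of stationary cost-subsidy bandits [14], and even one change is known to be costly for satisficing regret [15].

Quadratic tests and symmetric mixture priors come from nonparametric testing [16], and the correction $Q$ is a difference-based variance estimate [17]. Haar statistics trigger restarts in online forecasting in [18]. The limited range in Corollary 1.4 resembles the limited adaptivity of confidence balls [19], and Pareto frontiers of adaptation arise for unknown smoothness in [20]. To our knowledge, the frontier $\Psi$, the way these tools are combined to attain it, and the spike construction of Appendix B have not appeared in the literature.

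## VI. Conclusion and Future Work

For linear step-wise requirements, we have characterized up to logarithmic factors how stationary performance, feasibility margin and robustness to unknown change constrain one another. A constant margin makes adaptation essentially free. Without a margin, no monitor preserves a $\sqrt T$ guarantee under even one change.

HMS needs a valid margin as input, although $\rho=0$ is always valid. Our analysis assumes immediate feedback and paths that do not react to the traffic. For nonlinear requirements we prove only the upper bound. We have not optimized constants or implemented the scheduler. Unknown margins, delayed acknowledgments and queueing are natural next questions.

## Appendix A: Proof of Theorem 1

Fix a stage with tolerance $\varepsilon<1$. A stage with $\varepsilon=1$ never ends and has loss at most $2\varepsilon T$. Call slot $t$ *$\eta$-good* if $\|\theta_{t,i}-\hat\theta_i\|\le\delta_i$ for all $i$, where $\delta_i$ is the current threshold of monitor $\eta$. Otherwise call it *$\eta$-bad*.

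### A. The Loss of One Slot

**Lemma 1.** *The loss of $v\in\chi$ in slot $t$ is at most*

$$3\tau_\varepsilon+8\big(g(v)+w(v)\big)+4\sum_{\eta\in\mathcal L}\mathbf 1\{t\text{ is }\eta\text{-bad}\}\min\{1,\tau_{2\eta}/\rho\}.$$

*For $v=v^0$, the term $g(v)$ may be omitted.*

*Proof.* Let $\eta$ be the least magnitude at which $t$ is good. If there is none, or if $\eta>\varepsilon$ and $\tau_\eta>\rho$, then the last term is at least $4$, while the loss is at most $2$. Otherwise put $x=0$ if $\eta=\varepsilon$, and $x=\tau_\eta$ if $\eta>\varepsilon$.

By Jensen's inequality and $\alpha_i\ge a(v)v_i$,

$$\sum_i\frac{v_i}{\sqrt{\alpha_i}}\le\sqrt{\frac\kappa{a(v)}}\le\frac{\sqrt\kappa}{a(v)} .$$

Hence, for every $v\in\chi$,

$$\sum_iv_i\|\theta_{t,i}-\hat\theta_i\|\le w(v)+\frac{\tau_\eta}{2a(v)}\le2w(v)+\frac{\tau_\eta+g(v)}2.\tag{6}$$

Take $v^*$ as in (2) for this $x$; for $x=0$, take an optimal decision. By (1) and (6),

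$$\underline G(v^*)\le-x+\tfrac12(\tau_\eta+g(v^*)),\qquad U(v^*,\theta_t)\le\overline U(v^*)+\tfrac12(\tau_\eta+g(v^*)).$$

The first inequality rules out $g(v^*)=\underline G(v^*)-\tau_\varepsilon>0$. So either $g(v^*)=0$ and $v^*$ is feasible for (3), or $g(v^*)=\overline O-\overline U(v^*)>0$. In both cases (3) is feasible, $g(v^0)=0$, and $\overline U(v^*)\le\overline O-g(v^*)$. The second inequality then gives

$$\mathrm{OPT}_t\le\overline O+\tau_\eta/2+x/\rho .$$

Applying (6) to $v$ bounds its regret plus violation by $\frac52\tau_\eta+x/\rho+3g(v)+8w(v)$. This proves the claim if $\eta=\varepsilon$. If $\eta>\varepsilon$, the slot is $(\eta/2)$-bad and $\frac52\tau_\eta+x/\rho\le4\tau_\eta/\rho$. ∎

### B. Scores

While the state is fixed, the learning step and the monitors use disjoint slots and separate coins. A monitor affects the state or the stage only at the end of its own frame. Consequently, given the history at the start of a frame, *the time at which it is interrupted, if at all, is independent of its own coins and samples*.

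We may thus reveal the other components first, then the frame's path, and then its samples. Under this ordering, a completed frame of monitor $\eta$ probes each watched path with probability

$$\pi=\varepsilon/(\eta K).$$

Its $Y_j$ are independent, with mean $\alpha_i\mu_j$ and coordinate variances at most $\alpha_i$. Here $\mu_j$ is the value of $\theta_{t,i}$ in the monitor's slot of round $j$. Averages over a frame or its subintervals always refer to the $\mu_j$.

We use Bernstein's inequality in the following form. If independent summands each deviate from their means by at most $1$, and their total variance is at most $\sigma^2$ with $\sigma^2\ge\lambda$, then their sum is within $3\sigma\sqrt\lambda$ of its mean, except with probability $2e^{-\lambda}$.

Fix a coordinate and a scored interval $J$, and write $\alpha=\alpha_i$. Let $\Delta$ be the difference between the averages over the two halves of $J$. Put

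$$s=\frac{\alpha|J|\Delta^2}4,\qquad \nu=\frac\alpha{|J|}\sum_{j:\,2j\in J}(\mu_{2j-1}-\mu_{2j})^2 .$$

Since $x^2\le x^p$ on $[0,1]$, the quantity $\nu|J|$ is at most the budget spent by path $i$ during $J$. Let $\bar z$ be the conditional mean of $z(J)$.

**Lemma 2.** $\ \min\{s,\lambda\}-\nu-T^{-2}\le\bar z\le\min\{\Lambda,3s\}+T^{-2}$.

*Proof.* Let $y=(X^2-Q)/(\alpha|J|)$ be the unclipped score. The variances in $\mathbb EX^2$ and $\mathbb EQ$ cancel, so $\mathbb Ey=s-\nu$. Also $|y|\le|J|/\alpha\le3T^{3/2}$.

Except with probability $4e^{-\lambda}$, we have $|X-\mathbb EX|\le3\sqrt{\lambda\alpha|J|}$ and $Q\le\sum_{j\in J}Y_j\le4\alpha|J|$. On this event,

$$\big((\sqrt s-3\sqrt\lambda)^+\big)^2-4\le y\le(\sqrt s+3\sqrt\lambda)^2 .$$

If $s\le36\lambda$, no clipping occurs on this event, so $|\bar z-(s-\nu)|\le T^{-2}$. If $s>36\lambda$, then $z\ge5\lambda$ on this event, so $\lambda\le\bar z\le\Lambda\le3s$. ∎

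Let $\mathcal E$ be the event that the following hold in all stages.

- Each updated $\hat\theta_i$ is within $u_i/16$ of the average true mean of the samples that formed it.
- In each completed probing frame, $(\alpha_in)^{-1}\sum_jY_j$ is within $\delta_i/16$ of the frame average.
- For each counter and each $m$, its first $m$ scores satisfy $|\sum(z-\bar z)|\le\Lambda\sqrt{2\lambda m}$.

The first and third statements follow from the Azuma–Hoeffding inequality. The second follows from Bernstein's inequality, because $3\sqrt{\lambda/(\alpha_in)}\le3\eta/\sqrt{A\alpha_i}\le\delta_i/16$. A union bound gives $\Pr(\mathcal E^c)=O(T^{-10})$. The complement contributes $O(1)$ to every expectation below, and we omit this contribution.

### C. Stages End Only When Justified

**Lemma 3.** *On $\mathcal E$, a stage ends only if $W\ge c\,\varepsilon^pH$. In particular, it ends only if $\varepsilon\le C\eta_W$, and it never ends on a stationary network.*

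*Proof.* An alarm concerns a watched path, which has been estimated since its last reset. On $\mathcal E$, the alarm implies that two averages of this path's true means since that reset differ by more than $\delta_i/8\ge\varepsilon/8$. The path has therefore spent at least $\varepsilon^p/8$ since the reset. These periods are disjoint for each path, so $H$ alarms require $W\ge H\varepsilon^p/8$.

If a counter overflows, its scores satisfy $\sum\bar z\ge\Lambda H$. For each of its intervals, $s\le n\Delta^2/4\le A\lambda(\Delta/\varepsilon)^2$. By Lemma 2,

$$\bar z\le C\lambda\min\{1,|\Delta|/\varepsilon\}+T^{-2}\le C\lambda\,\varepsilon^{-p}\cdot(\text{budget spent during }J)+T^{-2}.$$

The intervals of one counter are disjoint, so $\Lambda H\le C\lambda W/\varepsilon^p+1$. The last claims follow from the definitions of $H$ and $\eta_W$. ∎

### D. Counting Bad Slots

**Lemma 4.** *The expected number of $\eta$-bad slots in a stage is $\tilde O\big(KH/(\varepsilon\eta)+N(\eta)\big)$.*

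*Proof.* Fix a power of two $\ell\le n=n_\eta$, to be used only in the analysis. We divide the bad slots into four classes.

*1) Unfinished frames.* A radius is halved at most $\lambda$ times between resets, so the state is updated $O(\lambda(K+H))$ times in the stage. Cancelled or unfinished frames therefore contain $\tilde O((K+H)/\eta^2)=\tilde O(KH/(\varepsilon\eta))$ slots.

*2) Shifted frames.* Call a completed frame *shifted* if some watched path has its frame average more than $\delta_i/2$ from $\hat\theta_i$. That path is probed with probability $\pi$, and on $\mathcal E$ this raises an alarm. At most $H$ rounds of the stage contain an alarm. Hence there are at most $H/\pi$ shifted frames in expectation, and they contain $\tilde O(KH/(\varepsilon\eta))$ slots.

*3) Rough leaves.* In each completed frame, let $\ell_i$ be the least power of two that is at least $\max\{\ell,\lambda/\alpha_i\}$. Note that $\ell_i\le n$. The *leaves* of path $i$ are the dyadic intervals of $\ell_i$ rounds. A leaf is *rough* if the path varies by more than $\delta_i/4$ over all the slots in those rounds.

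A rough leaf has at most $\lambda(\ell+2\lambda/\alpha_i)$ slots, and it spends at least $(\eta/\sqrt{\alpha_i})^p/4$ of the budget. Since $\eta/3\le\alpha_i\le1$, the rough leaves contain

$$\tilde O\big(W\ell/\eta^p+W/\eta^{1+p/2}\big)\tag{7}$$

slots in total.

*4) Steep intervals.* Take any remaining bad slot, together with a path $i$ and a coordinate that make it bad. The path is watched, the frame is not shifted, and the leaf containing the slot is not rough. Thus the leaf average and the frame average differ by more than $\delta_i/4$.

The averages over a dyadic interval and its parent differ by half the parent's $|\Delta|$, and a leaf has at most $\lambda$ ancestors. So some ancestor $J$ has $|\Delta|>\delta_i/(2\lambda)$. Call an interval with this property and with $|J|>\ell_i$ *steep*. It is scored whenever path $i$ is probed. It satisfies $s\ge|J|\eta^2/(16\lambda^2)$, and since $|J|\le2A\lambda/\eta^2$,

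$$\min\{s,\lambda\}\ge c\,|J|\eta^2/\lambda^2 .$$

If $\ell=n$, there are no steep intervals.

Fix a coordinate and a length $\ell'>\ell$, and let $m$ be the final number of scores in the corresponding counter. This counter had not overflowed before the monitor's last completed frame. On $\mathcal E$, the earlier scores therefore satisfy $\sum\bar z\le\Lambda(H+2\sqrt{2\lambda m})$. By Lemma 2, the steep intervals of length $\ell'$ *on probed paths* have total length at most

$$n+C\lambda^2\eta^{-2}\Big(\Lambda\big(H+2\sqrt{2\lambda m}\big)+1+\sum\nu\Big),$$

where the first term covers the last frame.

Steepness does not depend on which path is drawn. The expected total length over *all* watched paths is therefore $1/\pi$ times that over probed paths. The same sampling argument gives $\mathbb Em\le\varepsilon T/(\eta\ell')$ and $\mathbb E\sum\nu\le\pi W/\ell'$. Summing over coordinates and lengths, this class contains

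$$\tilde O\Big(\frac{KH}{\varepsilon\eta}+K\sqrt{\frac T{\varepsilon\eta^3\ell}}+\frac W{\eta^2\ell}\Big)\tag{8}$$

slots in expectation.

It remains to choose $\ell$. With $\ell=n$, class 4 is empty and (7) is $\tilde O(W/\eta^{2+p})$. Alternatively, put

$$\ell^*=\eta^{p/2-1}+\big(K^2T\eta^{2p-3}/(\varepsilon W^2)\big)^{1/3},$$

round it up to a power of two, and cap the result at $n$. Then classes 3 and 4 together contribute

$$\tilde O\Big(\frac{KH}{\varepsilon\eta}+\frac W{\eta^{1+p/2}}+\Big(\frac{K^2WT}{\varepsilon\eta^{3+p}}\Big)^{1/3}\Big).$$

Taking the better of the two choices proves the lemma. ∎

### E. Completing the Proof

We sum the bound of Lemma 1 over a stage.

A frame of monitor $\eta$ probes with probability at most $\varepsilon/\eta$, independently of its duration. While it probes, its use of $v^i$ adds at most $\tau_\eta$ per slot to the expectation of $g+w$. All probes together thus cost $O(\tau_\varepsilon T)$.

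The sum of $w(v^0)$ over all slots is at most $\lambda$ times its sum over the learning slots. In expectation, the latter equals the sum of $u_{i_t}$ over the learning slots. Between two resets, a path contributes $O(\lambda/\varepsilon)$ to this sum before its radius reaches $\varepsilon$. Since $\varepsilon^2\ge K/T$, the total is $\tilde O(\varepsilon T+(K+H)/\varepsilon)=\tilde O(\varepsilon T)$.

For the bad slots, use Lemma 4, the trivial bound $T$, and the inequalities

$$\frac{KH}{\varepsilon\eta}\le\frac K{\varepsilon\eta}+\varepsilon T\,\frac{\max\{\rho,\varepsilon\}}\eta,\qquad \min\Big\{1,\frac\eta\rho\Big\}\frac{\max\{\rho,\varepsilon\}}\eta\le1 .$$

It follows that the stage has expected loss $\tilde O(\sqrt\kappa(\varepsilon T+\Gamma_\varepsilon(W)))$.

There are at most $\lambda$ stages, and $\Gamma_\varepsilon$ is nonincreasing in $\varepsilon$. By Lemma 3, on $\mathcal E$ the tolerance never exceeds a constant times the larger of its initial value and $\eta_W$. Together with the trivial bound $2T$, this gives $\tilde O(\sqrt\kappa\,\Psi_\varepsilon(W))$.

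On a stationary network, on $\mathcal E$, the first stage never ends and no slot is bad. The loss is then $\tilde O(\sqrt\kappa\,\varepsilon T)$. ∎

## Appendix B: Proof of Theorem 2

### A. The Networks

Fix $\eta\le1/64$, and put $M=K-2$ and $\beta=\min\{1/2,\eta/(8\rho)\}$. There are three kinds of path:

- a *spare* path with constant characteristics $(0,\,1/2-\rho)$;
- a *boundary* path with constant characteristics $(1/2,\,1/2)$;
- $M$ *fast* paths with constant bandwidth $1/2+\beta$ and Bernoulli RTT samples.

In the stationary *baseline* network, whose expectation we denote by $\mathbb E_0$, every fast path has mean RTT $1/2+\eta$. A fast path is *low* at mean $1/2$ and *high* at mean $1/2+2\eta$. The relative entropy from a baseline sample to a low or high sample is at most $5\eta^2$. Only the fast paths' RTTs will change, so the spare path guarantees margin $\rho$ throughout.

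Suppose a decision puts mass $x$ on the fast paths and $y$ on the spare path. Then $U=1/2+\beta x-y/2$. If no fast path is below its baseline, then $G\ge\eta x-\rho y$ and $\mathrm{OPT}_t=1/2$. In that case, either $\rho y\le\eta x/2$ and the violation is at least $\eta x/2$, or the regret is at least $\eta x/(8\rho)\ge\eta x/4$. If some fast path is low, then $\mathrm{OPT}_t\ge1/2+\beta$. In summary,

$$\text{no fast path below baseline: loss}\ge\eta x/4;\qquad\text{some path low: regret}\ge\beta(1-x).\tag{9}$$

For $\rho=0$, the first bound holds for the violation alone.

Cut the first $T'=\ell\lfloor T/\ell\rfloor\ge T/2$ slots into blocks of an integer length $\ell\le T$. Let $F$ count the packets sent on fast paths in these slots.

We draw the mean sequences of the blocks independently from a prior. With probability $q$, a block is *low*: one fast path is low throughout it and the others are at baseline. Each block is assigned a *cost*, either $0$ or at least $\eta^p$, that bounds the budget it spends, including the jumps from and back to the baseline. We require two properties.

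- **(P1)** Given any past, the law of the block's actions and observations is within total variation $1/8$ of its baseline law. This holds both conditionally on the block being low and under the whole prior.
- **(P2)** The expected total cost is at most $W/100$.

**Lemma 5.** *Assume (P1) and (P2). If $\mathbb EF\le T'/2$ under the prior, some network with $p$-budget $W$ has regret at least $\beta qT'/5$. If $\mathbb EF>T'/2$, $q\le1/4$, and fast paths fall below baseline only in low blocks, then some such network has loss at least $\eta T'/20$.*

*Proof.* Freeze the means as soon as a further jump would exceed the budget $W$. A low block is unaffected by this if the earlier blocks cost less than $W/2$ in total. Indeed, that total is either $0$ or at least $\eta^p$, so adding the entry jump $\eta^p\le1\le W$ stays within $W$. The earlier cost is independent of the present block, and by (P2) it reaches $W/2$ with probability at most $1/50$.

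By (P1), conditioning a block on being low raises its expected number of fast packets by at most $\ell/4$. By (9), the average regret on the frozen networks is therefore at least

$$\beta q\big(T'-\mathbb EF-T'/4-T'/50\big)\ge\beta qT'/5 .$$

For the second claim, freezing occurs with probability at most $1/100$. By (9), the average loss is at least $(\eta/4)(\mathbb EF-qT'-T'/100)\ge\eta T'/20$. ∎

**The two-sided prior.** Put $S=W/(400\eta^p)$ and $q=\min\{1/4,S\ell/T\}$. In each block, a uniformly chosen fast path is low with probability $q$ and high with probability $q$. Otherwise the block is at baseline.

A perturbed block costs $2\eta^p$, so (P2) holds. If $\ell\le M/(200\eta^2)$, the relative entropy from the baseline, averaged over the chosen path, is at most $5\eta^2\ell/M\le1/32$. Pinsker's inequality and convexity then give (P1).

### B. Proof of Part (a)

Take $\eta=\min\{1/64,\eta_W\}$, and use the two-sided prior with $\ell=\lfloor\min\{T,M/(200\eta^2)\}\rfloor$.

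If $\mathbb EF>T'/2$, Lemma 5 gives loss at least $c\eta T$. Otherwise it gives regret at least $c\beta\min\{T,KW/\eta^{2+p}\}$. This is also at least $c\eta T$, because $\beta\ge\eta/(8\max\{\rho,\eta\})$ and $\eta^{2+p}\max\{\rho,\eta\}\le KW/T$. ∎

### C. Proof of Part (b)

Replacing $\eta$ by $\min\{64\eta,1/64\}$ changes every term of $\Gamma_\varepsilon$ by at most a constant factor. We may therefore assume $64\varepsilon\le\eta\le1/64$. The stationary guarantee and (9) give

$$\mathbb E_0F\le4\varepsilon T/\eta\le T'/8.\tag{10}$$

Since $\beta\ge\frac18\min\{1,\eta/\rho\}$, it suffices to force regret $c\beta\min\{T,N'\}$ for each of the three terms $N'$ of (5).

*1) One small change.* Take $\ell=\lfloor\min\{T,M/(1280\varepsilon\eta)\}\rfloor$. By (10), some block has at most $8\varepsilon\ell/\eta\le\ell/8$ fast packets in baseline expectation. Some fast path receives at most a $1/M$ fraction of that expectation.

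Make this path low from the start of the block onward. This spends at most $\eta^p\le W$. Up to the end of the block, the relative entropy from the baseline is at most $40\varepsilon\eta\ell/M\le1/32$. By Pinsker's inequality, the block still has at most $\ell/4$ fast packets in expectation. The regret is thus at least $3\beta\ell/4\ge c\beta\min\{T,K/(\varepsilon\eta)\}$.

*2) Changes masked by spikes.* Take $\ell=\lfloor\min\{T,\eta^{p/2-1}/4\}\rfloor\ge1$ and $h=4\eta$, so that $\ell h\le\eta^{p/2}\le1$. Let

$$Z=\sum_{I\subseteq[\ell],\ |I|\text{ even}}h^{|I|}\le\cosh(\ell h)<2 .$$

Declare each block *active* with probability $\omega=\min\{1,W\ell/(600T\eta^p)\}$. Inactive blocks are at baseline. In an active block, the first fast path has mean RTT $1/2+\eta+\zeta_t/4$, where $\zeta$ is drawn as follows.

- With probability $1/(2Z)$ each, $\zeta\equiv-h$ (a low block) or $\zeta\equiv h$.
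- For each nonempty even set $I$, with probability $h^{|I|}/Z$, $\zeta$ vanishes outside $I$. On $I$, it is a uniform sign vector with product $-1$.

This mixture is *exactly* indistinguishable from the baseline. To see this, generate the samples by first drawing independent signs $\sigma_t$ with means $\zeta_t$, and then drawing $\mathrm{Bernoulli}(1/2+\eta+\sigma_t/4)$. Write $\sigma_I=\prod_{t\in I}\sigma_t$. The density of $\sigma$ with respect to the uniform law is

$$\frac1Z\Big(\sum_{|I|\text{ even}}h^{|I|}\sigma_I+\sum_{|I|\text{ even},\ I\ne\emptyset}h^{|I|}(1-\sigma_I)\Big)=1 .$$

The samples are therefore independent $\mathrm{Bernoulli}(1/2+\eta)$ variables, and $\mathbb EF=\mathbb E_0F\le T'/8$. Conditionally on a low block, the relative entropy from the baseline is at most $5\eta^2\ell\le1/32$. Hence (P1) holds.

Assign cost $2\eta^p$ to a constant shift and cost $2|I|$ to a spike pattern. An active block then has expected cost at most

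$$2\eta^p+2\sum_{|I|\text{ even}}|I|h^{|I|}\le2\eta^p+2\ell h\sinh(\ell h)\le6\eta^p,$$

so (P2) holds. Since $q=\omega/(2Z)\ge\omega/4$, Lemma 5 gives regret at least $c\beta\min\{T,W/\eta^{1+p/2}\}$.

*3) Many weak changes.* Use the two-sided prior with

$$\ell=\Big\lfloor\min\Big\{T,\ \frac1{200\eta^2},\ \frac1{50}\Big(\frac{M^2T}{S^2\varepsilon\eta^3}\Big)^{1/3}\Big\}\Big\rfloor .$$

If $\ell=0$, the third term of (5) is $O(S)$ and is already covered by 2). So assume $\ell\ge1$.

Fix a block and condition on its past. All expectations in this paragraph and the next are under the baseline. Let $L_i^\pm$ be the running likelihood ratios for path $i$ being high or low, and put $C_i=(L_i^++L_i^-)/2$ and $D_i=(L_i^+-L_i^-)/2$. A sample of path $i$ multiplies $L_i^\pm$ by $1\pm\gamma\xi$, where $\xi$ has mean zero and variance one, and $\gamma^2\le5\eta^2$. So $C_i$ and $D_i$ are martingales with increments $\gamma\xi D_i$ and $\gamma\xi C_i$, respectively. The $C_i$ are mutually orthogonal, because only one path is sampled in each slot.

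Let $f$ be the expected number of fast packets in the block. At the end of the block, put $e_C=\sum_i\mathbb E(C_i-1)^2$ and $e_D=\sum_i\mathbb ED_i^2$. Both sums are nondecreasing in time. Adding up the squared increments and using $C_i^2\le2+2(C_i-1)^2$ gives

$$e_C\le\gamma^2\ell\,e_D,\qquad e_D\le\gamma^2(2f+2\ell\,e_C).$$

As $\gamma^2\ell\le1/2$, it follows that $e_C\le4\gamma^4\ell f$. The likelihood ratio of the block's prior is $L=1+(2q/M)\sum_i(C_i-1)\ge1/2$. Therefore

$$\mathbb E[-\ln L]\le\mathbb E\frac{(L-1)^2}L\le\frac{8q^2}{M^2}\,e_C\le\frac{800\,q^2\eta^4\ell f}{M^2}.$$

By the chain rule and (10), the relative entropy from the baseline to the full prior is at most

$$\frac{3200\,q^2\eta^3\varepsilon\ell T}{M^2}\le\frac{3200\,S^2\ell^3\varepsilon\eta^3}{M^2T}\le\frac1{32}.$$

Pinsker's inequality gives $\mathbb EF\le T'/8+T'/8$. Lemma 5 now yields regret at least

$$c\beta\min\{T,S\ell\}\ge c'\beta\min\Big\{T,\ \frac W{\eta^{2+p}},\ \Big(\frac{K^2WT}{\varepsilon\eta^{3+p}}\Big)^{1/3}\Big\}$$

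for an absolute constant $c'>0$. This covers the last term of (5). ∎
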